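\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,lmodern}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hyp}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Supp}{\mathrm{Supp}}

\title{Identification in Fixed Effects Binary Choice Models\\ by the Rule of Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a binary choice panel with fixed effects and $T\geq 3$ periods, in which the odds function of the errors is a sum of $T-1$ exponentials. \citet{DDM} show that a conditional moment restriction confines the slope to a finite set and, with continuous regressors, determines it up to a bounded scale factor. We give a short proof of their theorem. The restriction says that an exponential sum has $T$ zeros, and for an excluded scale factor its coefficients change sign at most $T-1$ times. The bounds on the number of solutions come from the same rule of signs, applied at a single value of the regressors. Only Rolle's theorem and elementary linear algebra are needed. A separate argument lowers their bound of $T!-1$ solutions to $T-1$.
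\end{abstract}

\section{Introduction}

This paper concerns the identification of $\beta_0\in\R^K$ in the model
\begin{equation}\label{eq:model}
Y_t=\mathbf 1\{X_t'\beta_0+\gamma-\varepsilon_t\geq 0\},\qquad t=1,\dots,T,
\end{equation}
where the individual effect $\gamma$ may depend on the regressors in any way and the errors $\varepsilon_t$ are i.i.d.\ with cdf $F$. For logistic $F$, conditioning on $\sum_t Y_t$ removes $\gamma$ \citep{Rasch}. With two periods, a time dummy and bounded regressors, identification can fail for every other smooth, strictly increasing $F$ \citep{Chamberlain}.

\medskip
\citet{DDM}, henceforth DDM, discovered that longer panels allow more distributions. When $F/(1-F)$ is a positive combination of $T-1$ exponentials, they construct a moment restriction that does not involve $\gamma$. Their main result, Theorem 2.5, describes the set $B$ of its solutions.\footnote{Results of DDM are numbered as in the arXiv version of their paper.} With discrete regressors, $B$ is finite and each coefficient lies in an explicit range. With continuous regressors, $B$ consists of at most $T!-1$ positive multiples of $\beta_0$, and of at most two when $T=3$.

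\medskip
We prove all of these statements with Descartes' rule of signs. Three parts of the original proof are replaced.
\begin{enumerate}
\item To bound the scale, DDM compute the signs of $T-1$ determinants by sorting rows and columns. They distinguish three orderings, pass to the limit at the endpoints, and treat zero coefficients separately. We read the moment restriction as an interpolation problem, and one count of sign changes covers all of these cases.
\item To obtain finiteness, DDM isolate the leading term of an exponential sum with the rearrangement inequality. This is unnecessary, because the bound on the scale already shows that the sum is not identically zero.
\item For $T=3$, DDM eliminate the unknown weights between two putative solutions. This produces a thirteen-term exponential sum in one of the indices, whose extreme coefficients they compute in two cases. We observe that the six terms of the moment itself have signs $-,+,+,-,-,+$. No variation in the regressors is used, so the argument also applies to discrete regressors.
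\end{enumerate}

Our proof keeps three ideas of DDM: the moment is a positive combination of determinants, a tie between two indices excludes a wrong direction, and the moment expands into $T!$ exponentials. The rule of signs for real exponents and its proof by Rolle's theorem are classical \citep{Laguerre}; we include the proof. The moment restriction is an instance of the functional differencing of \citet{Bonhomme}, and DDM credit \citet{Johnson} with the family of distributions for $T=3$. \citet{Zhu} obtains identification up to scale with bounded regressors from a sign saturation condition, which is a different question from describing $B$. We know of no proof of DDM's theorem other than theirs.

\medskip
Section~\ref{sec:id} states the results and Section~\ref{sec:conc} concludes. The appendix contains the proofs, which do not rely on any result of DDM.

\section{Identification}\label{sec:id}

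\subsection{The model and moment conditions}

Let $Y=(Y_1,\dots,Y_T)$ and let $X$ be the $T\times K$ matrix with rows $X_t'$, so that $Xb\in\R^T$ is the vector of indices $X_t'b$. We write $\Supp(X)$ for its support and $\iota_1,\dots,\iota_T$ for the standard basis of $\R^T$. Exponentials of vectors are taken coordinate by coordinate.

\begin{hyp}[Panel model]\label{as:model}
Equation~\eqref{eq:model} holds with $\beta_0\neq0$. The errors $\varepsilon_1,\dots,\varepsilon_T$ are i.i.d.\ with cdf $F$ and are jointly independent of $(X,\gamma)$.
\end{hyp}

\begin{hyp}[Generalized logistic errors]\label{as:F}
We have $T=\tau+1\geq3$ and
$$\frac{F(u)}{1-F(u)}=\sum_{j=1}^\tau w_je^{\lambda_ju},$$
with known exponents $1=\lambda_1<\dots<\lambda_\tau$ and unknown weights $w_j>0$.
\end{hyp}

This is the setting of DDM's theorem, without their second moment condition on $X$, which we do not need. They also allow $(1-F(u))/F(u)=\sum_jw_je^{-\lambda_ju}$ and $T>\tau+1$. As they note, these cases reduce to Assumption~\ref{as:F} on replacing $(Y_t,X_t)$ by $(1-Y_t,-X_t)$ and on keeping $\tau+1$ periods.

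\medskip
For $p,v\in\R^T$, define
$$\Delta(p,v):=\det\begin{pmatrix}
p_1&\cdots&p_T\\
e^{\lambda_1v_1}&\cdots&e^{\lambda_1v_T}\\
\vdots&&\vdots\\
e^{\lambda_\tau v_1}&\cdots&e^{\lambda_\tau v_T}
\end{pmatrix}.$$
In this notation, the cofactors, the determinants and the moment function of DDM are
\begin{gather*}
M_t(x;b):=\Delta(\iota_t,xb),\qquad D_j(x;b):=\Delta(e^{\lambda_jx\beta_0},xb),\\
m(y,x;b):=\sum_{t=1}^T\mathbf 1\{y=\iota_t\}M_t(x;b).
\end{gather*}
We fix a version of the distribution of $\gamma$ given $X$, and let $p(x)\in\R^T$ have coordinates $\P(Y=\iota_t|X=x)$. The first result combines DDM's Theorem 2.3 with the decomposition behind their Lemma 2.4.

\begin{thm}\label{thm:moment}
Under Assumptions~\ref{as:model}--\ref{as:F}, there are weights $a_j(x)\in(0,\infty)$ such that
\begin{equation}\label{eq:p}
p(x)=\sum_{j=1}^\tau a_j(x)e^{\lambda_jx\beta_0}.
\end{equation}
For every $b$,
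\begin{equation}\label{eq:moment}
\E[m(Y,X;b)|X=x]=\Delta(p(x),xb)=\sum_{j=1}^\tau a_j(x)D_j(x;b).
\end{equation}
Moreover, $\E[m(Y,X;\beta_0)|X,\gamma]=\E[m(Y,X;\beta_0)|X]=0$ almost surely.
\end{thm}

\subsection{Sufficient conditions for identification}

The set identified by the moment restriction is
$$B:=\{b\neq0:\ \E[m(Y,X;b)|X]=0\text{ a.s.}\},$$
and $B_k$ denotes its projection on coordinate $k$. DDM also consider a set that does not depend on the distribution of $\gamma$. Let $\mathcal D(b)$ be the set of $x\in\Supp(X)$ at which the numbers $D_1(x;b),\dots,D_\tau(x;b)$ are not all equal, and are either all nonnegative or all nonpositive. Put
$$\widetilde B:=\{b\neq0:\ \P(X\in\mathcal D(b))=0\},\qquad I:=(1/\lambda_\tau,\lambda_\tau).$$
The next two conditions are meant for discrete and continuous regressors, respectively.

\begin{hyp}\label{as:disc}
For each $k$, the following event has positive probability: column $k$ of $X$ has $T$ distinct entries and all other columns are zero.
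\end{hyp}

\begin{hyp}\label{as:cont}
The interior of $\Supp(X)$ contains a point $\bar x$ with $\bar x_s=\bar x_t$ for some $s\neq t$.
\end{hyp}

Assumption~\ref{as:cont} is DDM's Assumption 4 in the form in which their proof invokes it. We return to its wording below.

\begin{thm}[DDM, Theorem 2.5]\label{thm:main}
Let Assumptions~\ref{as:model}--\ref{as:F} hold.
\begin{enumerate}
\item Under Assumption~\ref{as:disc}, $B$ is finite and $B_k\subset\{c\beta_{0k}:c\in\{0\}\cup I\}$ for every $k$.
\item Under Assumption~\ref{as:cont},
$$B\subset\widetilde B\subset R:=\{c\beta_0:c\in I\}.$$
In addition, $|B|\leq T!-1$, and $|B|\leq2$ if $T=3$. Every ratio $\beta_{0j}/\beta_{0k}$ with $\beta_{0k}\neq0$ is point identified.
\end{enumerate}
\end{thm}

To see the main idea, take $b=c\beta_0$ with $c\neq0$, and an $x$ whose indices $x_t'\beta_0$ are distinct. By \eqref{eq:p}--\eqref{eq:moment}, the moment vanishes at $x$ only if some function
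$$v\mapsto\sum_{j=1}^\tau a_j(x)e^{\lambda_jv}-\sum_{j=1}^\tau d_je^{c\lambda_jv}$$
vanishes at all $\tau+1$ indices. If $c\notin I$, the two groups of exponents do not interlace. The first group has positive coefficients, so there are at most $\tau$ sign changes, whatever the $d_j$. This is one too few.

\medskip
The proof also shows that, under Assumption~\ref{as:disc} with $T=3$, each $B_k$ has at most two nonzero elements. With continuous regressors, the bound of two points is the first case of a bound that is linear in $T$. This complement is not used in the proof of Theorem~\ref{thm:main}.

\begin{prop}\label{prop:linear}
Under Assumptions~\ref{as:model}--\ref{as:F}, if $\Supp(X)$ has nonempty interior, then $|B|\leq T-1$.
\end{prop}

We close with the wording of Assumption~\ref{as:cont}. DDM's statement asks that $\{x\in\Supp(X):x_s,x_t\in V\}$ have nonempty interior for a neighborhood $V$ of some point of $\R^K$. Their proof (Part 2.a, second step) takes this to mean Assumption~\ref{as:cont}. If one allowed $V=\R^K$, the condition would say only that $\Supp(X)$ has nonempty interior. Under that weaker reading, both bounds on $|B|$ remain true by Proposition~\ref{prop:linear}, and $B\subset\widetilde B$ holds with no support condition. The inclusion in $R$ and the identification of ratios, however, become false, as Appendix~\ref{app:example} shows.

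\section{Conclusion}\label{sec:conc}

The identification theorem of DDM follows from the positivity of the weights in \eqref{eq:p}, the rule of signs, and a tie between two indices. With continuous regressors, the identified set has at most $T-1$ points. We have not examined whether this bound is attained for $T>3$ or has an analogue for discrete regressors. DDM's separate results on necessary conditions and on semiparametric efficiency are outside the scope of this paper.

\appendix

\section{Proofs of the results}

We begin with the rule of signs.

\begin{lem}[Descartes, Laguerre]\label{lem:signs}
Let $P(v)=\sum_{i=1}^nc_ie^{\zeta_iv}$, with $n\geq1$, $\zeta_1<\dots<\zeta_n$ and all $c_i\neq0$. The number of distinct real zeros of $P$ is at most the number of sign changes in $c_1,\dots,c_n$.
\end{lem}

\noindent\emph{Proof.} We use induction on the number of sign changes. If there is none, $P$ has no zero. Otherwise, pick $i$ with $c_ic_{i+1}<0$ and $\zeta\in(\zeta_i,\zeta_{i+1})$. The derivative of $e^{-\zeta v}P(v)$ has coefficients $(\zeta_l-\zeta)c_l$, which have one sign change fewer. By Rolle's theorem, $P$ has at most one more zero than this derivative. \hfill$\square$

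\medskip
In particular, a combination of $n$ exponentials that is not identically zero has at most $n-1$ zeros. Hence
\begin{equation}\label{eq:nonsing}
\det(e^{\zeta_iv_l})_{i,l\leq n}\neq0\quad\text{if the $\zeta_i$ are distinct and the $v_l$ are distinct.}
\end{equation}
The next lemma serves for both parts of Theorem~\ref{thm:main}.

\begin{lem}\label{lem:line}
Let $z\in\R^T$ have distinct coordinates, let $\alpha\in\R$, and let $p=\sum_{j=1}^\tau a_je^{\alpha\lambda_jz}$ with all $a_j>0$. Define $H(\theta):=\Delta(p,\theta z)$ for $\theta\in\R$. Then:
\begin{enumerate}
\item every zero of $H$ lies in $\{0\}\cup\alpha I$;
\item $H$ has at most $T!-1$ zeros;
\item if $T=3$, $H$ has at most two zeros other than $0$.
\end{enumerate}
\end{lem}

\noindent\emph{Proof.} 1. Suppose that $H(\theta)=0$ with $\theta\notin\{0\}\cup\alpha I$. By \eqref{eq:nonsing}, the last $\tau$ rows of the determinant are independent, so $p$ is a combination of them. That is, for some $d_1,\dots,d_\tau$, the function
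$$P(v):=\sum_{j=1}^\tau a_je^{\alpha\lambda_jv}-\sum_{l=1}^\tau d_le^{\theta\lambda_lv}$$
vanishes at the $\tau+1$ points $z_1,\dots,z_T$.

We have $\alpha\theta\leq0$, or $\theta/\alpha\geq\lambda_\tau$, or $\alpha/\theta\geq\lambda_\tau$. Therefore the exponents $\alpha\lambda_j$ are all at most $\min_l\theta\lambda_l$, or all at least $\max_l\theta\lambda_l$. At least one of them differs from every $\theta\lambda_l$. This is clear if $\alpha=0$, and otherwise there are $\tau\geq2$ of them, of which at most one is shared.

Now collect equal exponents in $P$ and read the nonzero coefficients in order, starting from the side of the $\alpha\lambda_j$. They form a nonempty block of positive numbers followed by at most $\tau$ other numbers. By Lemma~\ref{lem:signs}, $P$ has at most $\tau$ zeros, a contradiction.

\medskip
2. Expanding the determinant writes $H$ as a combination of at most $T!$ exponentials in $\theta$. It is not identically zero, by point 1.

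\medskip
3. Permuting columns changes at most the sign of $H$, so let $z_1<z_2<z_3$. With $\zeta_{st}:=z_s+\lambda_2z_t$,
$$H(\theta)=-p_3e^{\theta\zeta_{21}}+\big(p_3e^{\theta\zeta_{12}}+p_2e^{\theta\zeta_{31}}\big)-\big(p_2e^{\theta\zeta_{13}}+p_1e^{\theta\zeta_{32}}\big)+p_1e^{\theta\zeta_{23}}.$$
Since $\lambda_2>1$, these four groups are in increasing order of exponents:
$$\zeta_{21}\ <\ \zeta_{12},\,\zeta_{31}\ <\ \zeta_{13},\,\zeta_{32}\ <\ \zeta_{23}.$$
All $p_t$ are positive, so there are three sign changes and at most three zeros. One of the zeros is $\theta=0$. \hfill$\square$

\subsection{Theorem~\ref{thm:moment}}

Put $A_j:=w_je^{\lambda_j\gamma}\prod_{s=1}^T(1-F(X_s'\beta_0+\gamma))>0$. By Assumptions~\ref{as:model}--\ref{as:F},
$$\P(Y=\iota_t|X,\gamma)=\frac{F(X_t'\beta_0+\gamma)}{1-F(X_t'\beta_0+\gamma)}\prod_{s=1}^T\big(1-F(X_s'\beta_0+\gamma)\big)=\sum_{j=1}^\tau A_je^{\lambda_jX_t'\beta_0}.$$
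In particular $A_j\leq e^{-\lambda_jX_1'\beta_0}$. Thus $a_j(x):=\E[A_j|X=x]$ is positive and finite, and \eqref{eq:p} holds. Linearity of $\Delta$ in its first argument gives \eqref{eq:moment}, and likewise $\E[m(Y,X;b)|X,\gamma]=\sum_jA_jD_j(X;b)$. Finally, $D_j(X;\beta_0)=0$ because this determinant has two equal rows. \hfill$\square$

\subsection{Theorem~\ref{thm:main}}

A finite union of null sets is null. Hence, by \eqref{eq:moment},
\begin{quote}
$(*)$\quad if $B'\subset B$ is finite and $\P(X\in S)>0$, there is an $x\in S$ such that $\Delta(p(x),xb)=0$ for all $b\in B'$.
\end{quote}

\subsubsection*{Part 1}

Fix $k$ and a finite $B'\subset B$. Apply $(*)$ to the event in Assumption~\ref{as:disc}, and let $z$ be column $k$ of the resulting $x$. Then $x\beta_0=\beta_{0k}z$ and $xb=b_kz$. By \eqref{eq:p}, the $b_k$ with $b\in B'$ are zeros of the function $H$ of Lemma~\ref{lem:line}, with $\alpha=\beta_{0k}$ and $p=p(x)$. As $B'$ is arbitrary, $B_k\subset\{0\}\cup\beta_{0k}I$ and $|B_k|\leq T!-1$. This holds for every $k$, so $B$ is finite.

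\subsubsection*{Part 2}

Every nonempty open subset of $\R^{T\times K}$ contained in $\Supp(X)$ has positive probability. Let $U_0$ be the set of interior points $x$ of $\Supp(X)$ such that $x\beta_0$ has distinct coordinates. It is open and nonempty, since it is the interior with finitely many hyperplanes removed.

\medskip
\noindent\textbf{a. $B\subset\widetilde B$.} The last sum in \eqref{eq:moment} is nonzero on $\mathcal D(b)$, so this set is null for $b\in B$.

\medskip
\noindent\textbf{b. $\widetilde B\subset R$.} Let $b\notin R$, $b\neq0$. We first find a nonempty open set $U\subset\Supp(X)$ at each point of which the $D_j(x;b)$ are not all zero and no two have strictly opposite signs.

If $b=c\beta_0$, take $U=U_0$. Indeed, Lemma~\ref{lem:line}.1 with $z=x\beta_0$, $\alpha=1$ and $\theta=c$ shows that no combination of the $D_j(x;b)$ with positive weights vanishes, which is the required property.

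If $b$ is not a multiple of $\beta_0$, start from the point $\bar x$ of Assumption~\ref{as:cont}. Add small multiples of $b$ to the $\bar x_r$, $r\neq s$, to obtain vectors $x_r$ with distinct indices $x_r'b$. Then set $x_s:=x_t+h$, where $h$ is small and $h'b=0<h'\beta_0$. The point $x$ is still interior to $\Supp(X)$. Subtracting column $t$ from column $s$ of the determinant gives
$$D_j(x;b)=\big(e^{\lambda_jx_s'\beta_0}-e^{\lambda_jx_t'\beta_0}\big)M_s(x;b).$$
The first factor is positive, and $M_s(x;b)\neq0$ by \eqref{eq:nonsing}. So all the $D_j$ have the same strict sign at $x$, and hence on an open neighborhood $U\subset\Supp(X)$ of $x$.

In both cases, $\mathcal D(b)$ contains the open set $\{x\in U:\text{the $D_j(x;b)$ are not all equal}\}$. This set is nonempty. For if the $D_j$ are all equal at some $x\in U$, they are nonzero, and adding $\eta\beta_0$ to every $x_t$, for a small $\eta>0$, multiplies $D_2/D_1$ by $e^{(\lambda_2-1)\eta\|\beta_0\|^2}\neq1$. Therefore $\P(X\in\mathcal D(b))>0$ and $b\notin\widetilde B$.

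\medskip
\noindent\textbf{c. Number of solutions and ratios.} By a and b, every element of $B$ has the form $c\beta_0$ with $c>0$, so ratios of coefficients are identified. Given a finite $B'\subset B$, apply $(*)$ with $S=U_0$. The $c$ with $c\beta_0\in B'$ are zeros of the function $H$ of Lemma~\ref{lem:line}, with $z=x\beta_0$, $\alpha=1$ and $p=p(x)$. Points 2 and 3 of that lemma give $|B|\leq T!-1$, and $|B|\leq2$ if $T=3$. \hfill$\square$

\subsection{Proposition~\ref{prop:linear}}

Suppose that $B$ contains $T$ distinct points $b^1,\dots,b^T$, and let $N(x):=(M_t(x;b^i))_{i,t\leq T}$. By \eqref{eq:moment}, $N(X)p(X)=0$ almost surely, and $p(X)\neq0$. So $\det N$ vanishes on $\Supp(X)$, by continuity. This function is real analytic and $\Supp(X)$ has an interior point, so $\det N$ vanishes on all of $\R^{T\times K}$.

Choose $\xi\in\R^K$ such that the numbers $c_i:=\xi'b^i$ are distinct and nonzero, and take $x_t=(t-1)\eta\xi$ with $\eta>0$. Row $i$ of $N(x)$ lists the coefficients of the polynomial $y\mapsto\Delta((1,y,\dots,y^\tau),xb^i)$. This is a Vandermonde determinant, equal to a nonzero constant times $\prod_j(y-e^{\eta c_i\lambda_j})$. These $T$ products are therefore linearly dependent.

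Substitute $y=1+\eta v$, divide by $\eta^\tau$ and let $\eta\to0$. A limit of singular matrices is singular, so the $T$ polynomials
$$\prod_{j=1}^\tau(v-c_i\lambda_j)=\sum_{r=0}^\tau(-c_i)^r\sigma_r\,v^{\tau-r},\qquad i=1,\dots,T,$$
are also linearly dependent. Here $\sigma_r>0$ is the $r$th elementary symmetric function of $\lambda_1,\dots,\lambda_\tau$. But their coefficient matrix is the Vandermonde matrix of the distinct numbers $-c_i$, with columns multiplied by the $\sigma_r$. It is nonsingular, a contradiction. \hfill$\square$

\subsection{The role of the tie in Assumption~\ref{as:cont}}\label{app:example}

Let $T=3$, $K\geq2$ and $1<c<\lambda_2$, and choose $x^*$ with $x^*\beta_0=(0,1,2)$. Vandermonde's formula gives
$$D_j(x^*;c\beta_0)=(e^c-e^{\lambda_j})(e^{c\lambda_2}-e^{\lambda_j})(e^{c\lambda_2}-e^c),$$
so $D_1>0>D_2$ at this point. By continuity, there are a vector $b$ not proportional to $\beta_0$ and a closed ball around $x^*$ on which $D_1(x;b)>0>D_2(x;b)$. Let $X$ be uniform on this ball. Following the construction in the proof of DDM's Theorem 2.6, set
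$$\gamma:=\frac1{\lambda_2-1}\ln\left(-\frac{w_1D_1(X;b)}{w_2D_2(X;b)}\right).$$
Then $a_2(X)/a_1(X)=(w_2/w_1)e^{(\lambda_2-1)\gamma}=-D_1(X;b)/D_2(X;b)$, and $b\in B$ by \eqref{eq:moment}. Thus a nonempty interior alone implies neither $B\subset R$ nor that the moment restriction identifies the ratios.

\end{document}
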